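# A short proof of monotone convergence and convexity for P₀ and Z matrix linear complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Xiang proved that the regularized solutions of a feasible P₀ and Z matrix linear complementarity problem increase to its least element solution. They also proved that this solution is componentwise convex in a parameter on which the constant vector depends concavely. We give a short, self-contained proof based on the nesting of the regularized feasible sets. The existence of the least element solution is obtained along the way. The same approach gives their linear error bound, in any monotone norm. Together with the Perron–Frobenius theorem, it also gives their description of the solution set for singular irreducible matrices.

**Keywords** Linear complementarity problem · P₀-matrix · Z-matrix · Least element · Regularization

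**Mathematics Subject Classification** 90C30 · 90C33

## 1 Introduction

Optimization problems and dynamical systems with equilibrium conditions often contain a constraint of the form

$$0\le z\perp q(x)+Mz\ge 0, \tag{1.1}$$

where $M\in R^{m\times m}$, $q:R^n\to R^m$, and inequalities between vectors are componentwise. For fixed $x$, this is the linear complementarity problem LCP$(q(x),M)$. We denote its solution set by $\mathcal Y(x)$ and put

$$\mathcal F(x)=\{z\ge0 \mid q(x)+Mz\ge0\},\qquad \mathcal X=\{x\mid \mathcal F(x)\ne\emptyset\}.$$

A *least element* of $\mathcal F(x)$ is a member that lies below every other member.

Suppose that $M$ is a P₀-matrix (no principal minor is negative) and a Z-matrix (no off-diagonal entry is positive). For $\mu>0$, the regularized problem LCP$(q(x),M+\mu I)$ has exactly one solution $y_\mu(x)$. For $x\in\mathcal X$, the set $\mathcal F(x)$ has a least element $y(x)$, which solves (1.1). The main result of Chen and Xiang [2, Theorems 3.1 and 3.2, Corollary 3.1] states that

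$$y_{\mu_1}(x)\le y_{\mu_2}(x)\le y(x)\quad\text{and}\quad\lim_{\mu\downarrow0}y_\mu(x)=y(x) \tag{1.2}$$

for $x\in\mathcal X$ and $\mu_1>\mu_2>0$, and that $y_\mu(x)$ is unbounded for $x\notin\mathcal X$. Moreover, the components of the limit are convex on $R^n$ if those of $q$ are concave.

The proof in [2] writes a difference of componentwise minima in terms of an auxiliary diagonal matrix $D$, and then inverts $I-D+D(M+\mu I)$. Convexity comes from a separate argument with an active set and a block inverse. Three general theorems are also quoted:

- the unique solvability of P-matrix problems;
- the nonnegativity of the inverse of a P and Z matrix;
- the least element theorem for Z-matrices.

In this paper, we show directly that $y_\mu(x)$ lies below every feasible point of its own problem. Each required inequality then amounts to checking that its right-hand side is feasible. The proof of the main result consists of Sect. 2, Lemma 3.1 and Theorem 3.1. It quotes no theorem on complementarity problems or M-matrices, and it establishes the existence and uniqueness statements made above.

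The ingredients are classical. The least element property is due to Cottle and Veinott [6] for M-matrices; see Tamir [10] and [5, Sect. 3.11] for the Z case. Finding a solution by minimizing a linear function goes back to this work and to [4, 8]. Our comparison step is the usual discrete maximum principle, and our convexity step is the usual argument for the value function of a convex program. Lemma 3.1 belongs to the theory of Fiedler and Pták [7]. What we contribute is the short route from these ideas to the results of [2].

In the remainder of Sect. 3, we give short proofs of the other two theorems of [2, Sect. 3], on the convergence rate and on the solution set. Section 4 recovers the application to optimization.

## 2 *M* is an M-matrix

Every Z-matrix $M$ obeys the sign rule

$$u\le v,\quad u_i=v_i\quad\Longrightarrow\quad (Mu)_i\ge (Mv)_i, \tag{2.1}$$

because $(M(u-v))_i=\sum_{j\ne i}M_{ij}(u_j-v_j)\ge0$.

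Let $e=(1,\dots,1)^T$. If $M$ is an M-matrix, that is, a Z-matrix with a nonnegative inverse, then $h=M^{-1}e$ is positive. Only the existence of such a vector will be used.

**Lemma 2.1** *Let $M$ be a Z-matrix with $Mh=e$ for some $h>0$. Then, for every $x$, LCP$(q(x),M)$ has exactly one solution $y(x)$, and it is the least element of $\mathcal F(x)$.*

*Proof* Write $q=q(x)$. The closed set $\mathcal F(x)\subseteq R^m_+$ contains all large multiples of $h$, so $e^Tz$ has a minimizer $z$ on it. If $z_i$ and $(q+Mz)_i$ were both positive, we could decrease $z_i$ slightly. Both would stay positive, and by (2.1) no other component of $q+Mz$ would decrease. This contradicts minimality, so $z$ is a solution.

Now let $z$ be any solution and let $w\in\mathcal F(x)$. Suppose that $s=\max_j (z_j-w_j)/h_j$ is positive, and let the maximum be attained at $i$. Then $z_i>0$, and $z\le w+sh$ with equality in component $i$. Complementarity and (2.1) give

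$$0=(q+Mz)_i\ge(q+Mw)_i+s>0,$$

which is impossible. Hence $z\le w$. Every solution is therefore the least element, which also proves uniqueness. ∎

**Theorem 2.1** *Let $M$ be as in Lemma 2.1. If the components of $q$ are concave, then those of $y(\cdot)$ are convex.*

*Proof* For $u,v\in R^n$ and $\lambda\in(0,1)$, put $x=\lambda u+(1-\lambda)v$ and $w=\lambda y(u)+(1-\lambda)y(v)\ge0$. Then

$$q(x)+Mw\ge\lambda\big(q(u)+My(u)\big)+(1-\lambda)\big(q(v)+My(v)\big)\ge0 .$$

Thus $w\in\mathcal F(x)$, and so $y(x)\le w$. ∎

## 3 *M* is a P₀ and Z matrix

We first check that Sect. 2 applies to the Z-matrix $M+\mu I$. In particular, this shows that $y_\mu(x)$ is well defined.

**Lemma 3.1** *Let $M$ be a P₀ and Z matrix. For every $\mu>0$, the matrix $M+\mu I$ is nonsingular and $h(\mu)=(M+\mu I)^{-1}e$ is positive.*

*Proof* The polynomial $\det(M+\mu I)$ is monic, and its other coefficients are sums of principal minors of $M$. It is therefore positive on $(0,\infty)$, and $h(\mu)$ is continuous there. Since $\mu h(\mu)\to e$ as $\mu\to\infty$, the continuous function $\min_i h_i(\mu)$ is positive for large $\mu$. It never vanishes, because $h(\mu)\ge0$ and $h_i(\mu)=0$ would give $1=((M+\mu I)h(\mu))_i\le0$ by (2.1). Hence it is positive for all $\mu>0$. ∎

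We can now prove the main theorem.

**Theorem 3.1** *Let $M$ be a P₀ and Z matrix. For every $x\in R^n$, the vector $y_\mu(x)$ is nondecreasing as $\mu\downarrow0$, and so has a limit $y(x)\in[0,+\infty]^m$. Moreover, the following hold.*

(i) *For $x\in\mathcal X$, the limit $y(x)$ is finite, solves LCP$(q(x),M)$, and is the least element of $\mathcal F(x)$. In particular, (1.2) holds.*

(ii) *LCP$(q(x),M)$ is solvable if and only if $\{y_\mu(x)\}_{\mu>0}$ is bounded, and this happens if and only if $x\in\mathcal X$.*

(iii) *If the components of $q$ are concave, then those of $y(\cdot)$ are convex on $R^n$ and finite on $\mathcal X$, and $\mathcal X$ is convex.*

*Proof* By Lemmas 2.1 and 3.1, $y_\mu(x)$ is the least element of

$$\mathcal F_\mu(x)=\{z\ge0\mid q(x)+Mz+\mu z\ge0\}.$$

These sets shrink as $\mu$ decreases, and all of them contain $\mathcal F(x)$. Hence $y_\mu(x)$ is nondecreasing as $\mu\downarrow0$, and

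$$y(x)\le w\quad\text{for every } w\in\mathcal F(x). \tag{3.1}$$

If $x\in\mathcal X$, then $y(x)$ is finite by (3.1). If $y(x)$ is finite, then letting $\mu\downarrow0$ in

$$0\le y_\mu(x)\perp q(x)+(M+\mu I)y_\mu(x)\ge0$$

shows that $y(x)$ solves (1.1). If (1.1) is solvable, then $x\in\mathcal X$. These three implications and (3.1) prove (i) and (ii).

Under the hypothesis of (iii), the components of each $y_\mu(\cdot)$ are convex by Theorem 2.1. The convexity inequality for $\lambda\in(0,1)$ passes to limits in $[0,+\infty]$. Finally, $\mathcal X$ is the set where all components of $y(\cdot)$ are finite, so it is convex. ∎

*Remark 3.1* If the existence and uniqueness of $y_\mu(x)$ are taken as known, as in [2], then Lemma 3.1 and the second paragraph of the proof of Lemma 2.1 can be omitted. Given $w\in\mathcal F_\mu(x)$, minimize $e^Tz$ over $\{z\in\mathcal F_\mu(x)\mid z\le w\}$. The argument of the first paragraph shows that a minimizer is a solution, so it equals $y_\mu(x)$. Thus $y_\mu(x)\le w$, which is all that is needed.

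The next theorem gives the rate in [2, Theorem 3.3], together with a componentwise bound. The norm is not specified in [2]. We allow any monotone norm on $R^m$, meaning that $|u|\le|v|$ implies $\|u\|\le\|v\|$; this includes every $\ell_p$-norm. Subvectors are measured after padding with zeros, and submatrices in the induced norm. Let $\Gamma$ be the largest value of $\|M_{JJ}^{-1}\|$ over the nonsingular principal submatrices $M_{JJ}$, with $\Gamma=0$ if there are none.

**Theorem 3.2** *Let $M$ be a P₀ and Z matrix, $x\in\mathcal X$ and $\mu>0$. Then, in any monotone norm,*

$$\|y(x)-y_\mu(x)\|\le\mu\Gamma\|y(x)\|. \tag{3.2}$$

*More precisely, $y(x)-y_\mu(x)$ vanishes outside $J=\{i\mid y_i(x)>0\}$. If $J\neq\emptyset$, then $M_{JJ}$ is an M-matrix and*

$$0\le (y(x)-y_\mu(x))_J\le\mu M_{JJ}^{-1}y(x)_J. \tag{3.3}$$

*Proof* We omit the argument $x$. Since $0\le y_\mu\le y$, both vectors vanish outside $J$, and we may assume $J\ne\emptyset$.

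Let $v$ vanish outside $J$ and satisfy $M_{JJ}v_J\ge0$. Put $w=\min(v,0)$. Then $(Mw)_i\ge0$ for every $i$: apply (2.1) to $w\le v$ if $v_i<0$, and to $w\le0$ otherwise. Since $w$ vanishes outside $J$, we have $y+\varepsilon w\in\mathcal F(x)$ for small $\varepsilon>0$. As $y$ is the least element, $w\ge0$, that is, $v\ge0$.

Thus $M_{JJ}v_J\ge0$ implies $v_J\ge0$. Applied to a null vector and its negative, this shows that $M_{JJ}$ is nonsingular. Applied to the columns of the inverse, it gives $M_{JJ}^{-1}\ge0$.

Now $(q+My)_J=0$ and $y_\mu\in\mathcal F_\mu(x)$, so

$$M_{JJ}(y-y_\mu)_J=-(q+My_\mu)_J\le\mu (y_\mu)_J\le\mu y_J .$$

Multiplying by $M_{JJ}^{-1}$ gives (3.3), and taking norms gives (3.2). ∎

*Remark 3.2* In [2], the M-matrix property of $M_{JJ}$ is obtained from a limit of resolvents. Sun and Yang [9] showed that, for any Z-matrix, this property characterizes the least element among the solutions. For the related Lipschitz continuity of the least element solution, see [3].

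For the solution set, we use the Perron–Frobenius theorem [1, Chap. 2] in the following form. An irreducible nonnegative matrix has positive left and right eigenvectors for its spectral radius, and the corresponding eigenspaces are one-dimensional.

**Theorem 3.3** *Let $M$ be an irreducible P₀ and Z matrix and let $x\in\mathcal X$. Fix $\alpha>\max_iM_{ii}$, and let $r>0$ be a right Perron–Frobenius eigenvector of $B=I-M/\alpha$. Then*

$$\mathcal Y(x)=\begin{cases}\{y(x)+\lambda r\mid\lambda\ge0\} & \text{if } M \text{ is singular and } q(x)+My(x)=0,\\ \{y(x)\} & \text{otherwise.}\end{cases}$$

*Proof* We again omit $x$. Let $\rho$ be the spectral radius of $B$, let $l>0$ be a left eigenvector for $\rho$, and put $\tau=\alpha(1-\rho)$. Then $Mr=\tau r$ and $l^TM=\tau l^T$. Since $M-\tau I$ is singular, Lemma 3.1 gives $\tau\ge0$.

If $M$ is singular, then $1$ is an eigenvalue of $B$, so $\rho\ge1$ and $\tau=0$. If also $q+My=0$, then every $y+\lambda r$ with $\lambda\ge0$ is a solution.

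Conversely, let $z\ne y$ be a solution, so that $d=z-y\ge0$. We claim that $Md\le0$. If $z_i>0$, then $(Md)_i=-(q+My)_i\le0$. If $z_i=0$, then $d_i=0$ and (2.1) applies. Therefore

$$0\ge l^TMd=\tau\, l^Td\ge0,$$

which forces $Md=0$ and $\tau=0$. So $M$ is singular and $Bd=\rho d$, whence $d=\lambda r$ for some $\lambda>0$. It follows that $z>0$, and thus $q+My=q+Mz=0$. ∎

Singularity is assumed in the introduction of [2], but it is omitted from the statement of [2, Theorem 3.4]. The following example shows that it is needed.

*Example 3.1* Let

$$M=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad q(x)=0 .$$

This is an irreducible P₀ and Z matrix with $Me=e$. By Lemma 2.1, the only solution is $y(x)=0$, although $q(x)+My(x)=0$.

## 4 Applications

Theorem 3.1 yields the convex reformulation of [2, Sect. 4]. Let $\mathcal D\subseteq R^n$ be convex, and let $f:R^n\times R^m\to R$ be convex and nondecreasing in its second argument. An example is $f(x,z)=c^Tx+d^Tz$ with $d\ge0$. Consider

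$$\text{minimize } f(x,z)\quad\text{subject to } x\in\mathcal D,\ z\in\mathcal Y(x) \tag{4.1}$$

and

$$\text{minimize } f(x,y(x))\quad\text{subject to } x\in\mathcal D\cap\mathcal X. \tag{4.2}$$

**Proposition 4.1** *Let $M$ be a P₀ and Z matrix, and let the components of $q$ be concave. Then (4.2) is a convex program with the same infimum and the same optimal vectors $x$ as (4.1).*

*Proof* By Theorem 3.1, $\mathcal Y(x)$ is nonempty exactly when $x\in\mathcal X$, and its least element $y(x)$ then minimizes $f(x,\cdot)$ over it. This gives the equivalence. The set $\mathcal D\cap\mathcal X$ is convex. On this set, $f(x,y(x))$ is convex because $y(\cdot)$ has convex components and $f$ is convex and nondecreasing in $z$. ∎

## 5 Final remark

The two assumptions on $M$ play separate roles. The Z property, through the sign rule (2.1), supplies all the comparisons. The P₀ property is needed only to make $M+\mu I$ nonsingular for every $\mu>0$. Once the regularized solutions are known to be least elements, monotone convergence follows from the nesting of the feasible sets, and convexity for concave $q$ follows from averaging feasible points.
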